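# Density-Based Modularity up to a Small Additive Error: Constant Ratio on Bipartite Networks, Logarithmic Ratio on General Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common remedy for the resolution limit of modularity is to let the density of a cluster enter its score. Examples are the excess bipartite modularity density (EBMD), the generalized modularity density (GMD) with exponent $\chi$, and the constant Potts model (CPM). We determine their approximability up to constant factors, for unweighted networks and a fixed resolution parameter, when an arbitrarily small fixed additive error $\varepsilon$ is allowed. The lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$.

On every bipartite network, a randomized polynomial-time algorithm reaches expected value $\mathrm{OPT}/(1+e)-\varepsilon$, at any resolution. The ratio improves to $e$ for CPM, and for networks with $m$ edges and largest eigenvalue $o(\sqrt m)$. No ratio below 2 is possible. On general networks, the best ratio is $\Theta(\log\chi)$ for GMD with large $\chi$, and $\Theta(\log(1/\delta))$ for CPM under the promise $\mathrm{OPT}\ge\delta$ with small $\delta$. We also obtain ratio 42, with the same additive error, for Attributed Bipartite Co-clustering when similarity is an equivalence relation.

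## 1 INTRODUCTION

Co-clustering looks for groups of nodes on the two sides of a bipartite network that are densely linked to each other. Bipartite modularity [4] is a standard objective for this task. Like ordinary modularity [13], it has a resolution limit: it merges small clusters when the network is large. Several objectives counter this by using the density of each cluster.

- **EBMD** was introduced by Kim et al. [21] as the objective of Attributed Bipartite Co-clustering (ABC).
- **GMD** multiplies the modularity of a cluster by the $\chi$-th power of its density [16, 19].
- **CPM** compares the density of a cluster with a constant $\gamma$ [25]. It is a standard objective for the Leiden algorithm [26].

Kim et al. give hardness results for ABC and then turn to heuristics. Their reduction draws its hardness from the attribute constraint, so it leaves open how well the objective itself can be optimized. We know of no earlier constant-ratio guarantee for any of these three objectives, even with a small additive error.

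There are two challenges. The first is that clusters may be numerous and of very different sizes, so algorithms for dense graphs do not apply to the network as a whole. We observe that every cluster that matters is dense and keeps a fixed share of its edges inside. This suffices to solve a linear program with one variable per cluster.

The second challenge is rounding. The usual rounding of this program retains some pairs of a cluster twice as often as others. If it favors the non-edges, it can halve the density, and at high resolution this destroys the score. We give the sampled clusters random arrival times. Nodes on one side join their *earliest* cluster, and nodes on the other side join their *latest*. Every cross pair is then retained with probability exactly $1/e$.

The contributions are as follows. All ratios are up to an additive $\varepsilon$, and the lower bounds assume $\mathrm{NP}\neq\mathrm{RP}$.

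1. **Bipartite networks.** Every objective in a class containing EBMD, GMD and CPM admits ratio $1+e$. It admits ratio $e$ if it has no null-model term, or if the largest eigenvalue is $o(\sqrt m)$ (Theorem 3). None of the three admits a ratio below 2 (Theorem 1).
2. **General networks.** The optimal ratio is $\Theta(\log\chi)$ for GMD as $\chi\to\infty$. For CPM with any fixed $\gamma$, under the promise $\mathrm{OPT}\ge\delta$, it is $\Theta(\log(1/\delta))$ as $\delta\to0$ (Theorems 2 and 5). Co-clustering is therefore provably easier than clustering.
3. **Attributes.** ABC admits ratio 42 for every degree threshold $\mu$ when similarity is an equivalence relation (Theorem 4). We give no guarantee for arbitrary similarity graphs.

## 2 THEORETICAL ANALYSIS

### 2.1 Density modularity

Networks are simple and unweighted, with $n$ nodes and $m\ge1$ edges. A network is either *bipartite*, with given sides $U$ and $V$, or *general*.

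**Definition 1** (Cluster statistics). A cluster is a set $C$ of nodes. It has $l(C)$ internal edges and degree sum $\mathrm{vol}(C)$. Its number of pairs $\pi(C)$ and its null-model term $\nu(C)$ are given below. Its density is $\rho(C)=l(C)/\pi(C)$.

| Network | $\pi(C)$ | $\nu(C)$ |
|---|---|---|
| bipartite | $\lvert C\cap U\rvert\,\lvert C\cap V\rvert$ | $\mathrm{vol}(C\cap U)\,\mathrm{vol}(C\cap V)/m$ |
| general | $\binom{\lvert C\rvert}{2}$ | $\mathrm{vol}(C)^2/(4m)$ |

In both cases $\nu(C)\le \mathrm{vol}(C)^2/(4m)\le\mathrm{vol}(C)/2$.

**Definition 2** (Density modularity). Let $\Phi:[0,1]\to\mathbb R$ be convex and Lipschitz, with $\Phi(\rho)\le\rho^{1+\kappa}$ for some $\kappa>0$. Let $\Psi:[0,1]\to[0,1]$ be continuous. The *gain* and the *score* of $C$ are
$$g(C)=\pi(C)\,\Phi(\rho(C)),\qquad f(C)=g(C)-\nu(C)\,\Psi(\rho(C)).$$
Both are 0 if $\pi(C)=0$. A family $\mathcal C$ of disjoint clusters has value $Q(\mathcal C)=\frac1m\sum_{C\in\mathcal C}f(C)$.

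The functions may depend on the network, provided that $\kappa$, the Lipschitz constant and the modulus of continuity of $\Psi$ are fixed. We assume that both are computable in polynomial time. Errors from finite precision are absorbed in $\varepsilon$.

With $\rho_0=m/(|U||V|)$, the three objectives are as follows. For CPM, the bound on $\Phi$ follows from Bernoulli's inequality.

| Objective | $\Phi(\rho)$ | $\Psi(\rho)$ | $\kappa$ |
|---|---|---|---|
| EBMD | $\rho(\rho-\rho_0)$ | $(\rho-\rho_0)^2$ | $1$ |
| GMD, $\chi>0$ | $\rho^{1+\chi}$ | $\rho^\chi$ | $\chi$ |
| CPM as in [26], $0<\gamma<1$ | $\rho-\gamma$ | $0$ | $\gamma$ |

**Example 1.** In the ring of twelve copies of $K_{2,2}$ used in [21], we have $m=60$ and $\rho_0=5/48$. Each copy has $l=\pi=4$ and $\nu=5/12$. Its EBMD score is about $3.25$, so the twelve copies have $Q\approx0.65$.

### 2.2 Two basic properties

**Lemma 1.** If $g(C)>0$, there are $\alpha_C,\beta_C\ge0$ such that $g(C')\ge\alpha_C\,l(C')-\beta_C\,\pi(C')$ for every cluster $C'$, with equality for $C'=C$.

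*Proof.* Let $\alpha_C\rho-\beta_C$ be the left tangent of $\Phi$ at $\rho(C)$. It lies below $\Phi$. It is nonpositive at 0 and positive at $\rho(C)$, which gives the signs. Evaluate it at $\rho(C')$ and multiply by $\pi(C')$. □

Fix $\varepsilon\in(0,1)$. Call $C$ *significant* if $g(C)>\varepsilon\,\mathrm{vol}(C)$. In any disjoint family, the other clusters have total gain at most $2\varepsilon m$.

**Lemma 2.** A significant cluster satisfies $\rho(C)>\varepsilon^{1/\kappa}$ and
$$\varepsilon\,\mathrm{vol}(C)<l(C)\le\pi(C)\le\varepsilon^{-1/\kappa}\,\mathrm{vol}(C).$$

*Proof.* Combine $\varepsilon\,\mathrm{vol}(C)<g(C)\le l(C)\rho(C)^\kappa$ with $l(C)\le\mathrm{vol}(C)$ and $\rho(C)\le1$. □

## 3 PROBLEM DEFINITION

**Problem definition 1.** The input is a network and a list $\mathcal L$ of node sets. A cluster is *admissible* if it lies in a member of $\mathcal L$. Find disjoint admissible clusters that maximize $Q$.

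The list can express requirements such as a shared keyword or a common region. Without attributes, its only member is the set of all nodes. Nodes may stay unclustered, so $0\le\mathrm{OPT}\le1$.

**Problem definition 2** (ABC [21]). The input is a bipartite network, a similarity graph on each side, and an integer $\mu$. Maximize EBMD over disjoint clusters in which each side induces a connected similarity subgraph of minimum degree at least $\mu$.

**Definition 3.** A ratio $r$ is *attainable* if for every $\varepsilon>0$ some randomized polynomial-time algorithm achieves $\mathbb E\,Q\ge\mathrm{OPT}/r-\varepsilon$. The *$(r,\tau_0)$-gap problem* is, given an instance and a number $\tau\ge\tau_0$, to distinguish $\mathrm{OPT}\ge\tau$ from $\mathrm{OPT}\le\tau/r$.

If the gap problem is NP-hard for a constant $\tau_0>0$, then no ratio below $r$ is attainable unless $\mathrm{NP}=\mathrm{RP}$. Indeed, since $Q\le1$, such an algorithm would exceed $\tau/r$ with constant probability whenever $\mathrm{OPT}\ge\tau$.

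### 3.1 Hard set systems

Both lower bounds use one family of set systems. The construction follows Feige [11], and the coverage bound behind (a) is that of [11, 12]. The logarithmic lower bound comes from (b), which holds with sets of size only singly exponential in $\lambda$.

**Lemma 3.** For every integer $\lambda\ge2$ there is $D\le\lambda^{O(1)}$, and for every integer $B\ge2$ there is $K$ with $B\le K\le(2^\lambda B)^{O(1)}$, such that the following holds. Consider systems of $K$-element sets on $N=tK$ points, with $t\ge B$, in which each point lies in at most $D$ sets and any two sets share at most $2K/B$ points. It is NP-hard to distinguish these cases.

- **YES:** some $t$ of the sets partition the points.
- **NO:** both of the following hold.
  - (a) Any pairwise disjoint subsets $P_S\subseteq S$ satisfy $\sum_S(|P_S|/K)^2\le(\frac12+\frac3\lambda)t$.
  - (b) Any $x\ge0$ with $\sum_{S\ni u}x_S\le1$ for all points $u$ satisfies $\sum_Sx_S^2\le6t/\lambda$.

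*Proof.* We use Label Cover in the following form [11, 24]. For every $\zeta\in(0,\frac12)$ there are constants $d,d'\le q\le\zeta^{-O(1)}$ with this property. An instance is a bipartite graph $(W,Y)$, with degree $d'$ on $W$ and $d$ on $Y$, and a map $h_{wy}:[q]\to[q]$ on each edge. A labeling satisfies $wy$ if $h_{wy}$ maps the label of $w$ to the label of $y$. It is NP-hard to decide whether all edges can be satisfied or at most a $\zeta$ fraction can. We take $\sqrt\zeta=1/(16\lambda^4)$.

**Construction.** Let $N(y)$ be the neighborhood of $y\in Y$. A *pattern* at $y$ is a pair of maps $\omega:[q]\to N(y)$ and $\iota:N(y)\times[q]\to\mathbb Z_B$. There is a set $S(w,a,i)$ for each $w\in W$, $a\in[q]$ and $i\in\mathbb Z_B$. It contains the pattern if
$$w\in N(y),\qquad\omega(h_{wy}(a))=w,\qquad\iota(w,a)=i.$$
A pattern lies in at most $D=q^2$ sets.

Identify $N(y)$ with $\mathbb Z_d$. Adding constants to the values of $\omega$ and $\iota$ divides the patterns into orbits of size $dB$. For $w\in N(y)$, the set $S(w,a,i)$ contains exactly one pattern of each orbit.

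A *test* is an event of the form "the pattern lies in at least $k$ sets of a given family". Over all choices of the $d$ maps at $y$, there are $2^{O(q^3B)}$ tests. Put
$$\theta=\tfrac12\min\{e^{-6\lambda},\ 1/(4\lambda^2q^3),\ 1/(dB^2),\ \sqrt\zeta\}.$$
By Hoeffding's inequality, there is a multiset of $R$ orbits, with $B\le R=O(q^3B/\theta^2)$, on which every test has frequency within $\theta$ of its probability for a uniform pattern. This object has constant size. The points are the patterns in these orbits, with multiplicity, taken separately for each $y$.

Every set has size $K=d'R$, and $t=N/K=|W|B$. A uniform pattern lies in two given sets with probability at most $1/(dB^2)$. So two sets share at most $2R/B$ points at each $y$, and at most $2K/B$ in all. If a labeling $(a_w)$ extends to one satisfying all edges, then the sets $S(w,a_w,i)$ partition the points.

**Decoding.** Now assume that no labeling satisfies more than a $\zeta$ fraction. Let $\mathcal A$ be a family of $xt$ sets. Let $\alpha_{w,a}$ be the fraction of indices $i$ with $S(w,a,i)\in\mathcal A$, and put $\alpha_w=\sum_a\alpha_{w,a}$.

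For a uniform pattern at $y$, let $Z_b$ count the sets $S(w,a,i)\in\mathcal A$ that contain it and have $h_{wy}(a)=b$. The variables $Z_1,\dots,Z_q$ depend on disjoint coordinates, so they are independent. Each is at most $q$. Put
$$x_y=\sum_b\mathbb EZ_b=\operatorname{avg}_{w\in N(y)}\alpha_w,\qquad p_y=\max_b\Pr[Z_b>0].$$
Then $\operatorname{avg}_y x_y=x$. We claim that
$$\operatorname{avg}_yp_y\le(1+x)\sqrt\zeta.\tag{1}$$
Label $y$ with a maximizing $b$. Then $p_y$ is at most the average over $w\in N(y)$ of $\min\{1,\sum_{a:h_{wy}(a)=b}\alpha_{w,a}\}$. The vertices $w$ with $\alpha_w>\zeta^{-1/2}$ form at most an $x\sqrt\zeta$ fraction. Give every other $w$ a random label, equal to $a$ with probability at least $\alpha_{w,a}\sqrt\zeta$. By soundness, these vertices contribute at most $\sqrt\zeta$ to the average. This proves (1).

**Part (a).** A uniform pattern at $y$ avoids $\mathcal A$ with probability at least $e^{-x_y}-p_y$. This is trivial if $p_y=1$. Otherwise the probability is at least $\exp(-x_y/(1-p_y))$, and we apply $u\le u^{1/(1-p)}+p$, a consequence of the weighted AM–GM inequality. By (1) and convexity, $\mathcal A$ covers at most a fraction $1-e^{-x}+(1+x)\lambda^{-4}$ of the points.

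Put $x_S=|P_S|/K$, so that $\sum_S x_S\le t$. For $1/\lambda\le s\le 1$, the family $\{S:x_S>s\}$ has $x\le\lambda$. Hence
$$\sum_S(x_S-s)_+\le t\,(1-e^{-x}-sx+2\lambda^{-3})\le t\,(1-s+s\ln s+2\lambda^{-3}).$$
For smaller $s$ the sum is at most $t$. Therefore
$$\sum_Sx_S^2=2\int_0^1\sum_S(x_S-s)_+\,ds\le t\Big(\frac2\lambda+\frac12+\frac4{\lambda^3}\Big)\le t\Big(\frac12+\frac3\lambda\Big).$$

**Part (b).** Let $k\in\{1,\dots,\lambda\}$, and suppose that no point lies in more than $k$ sets of $\mathcal A$. We show that
$$x\le2k^3/\lambda^2.\tag{2}$$
Suppose that some $y$ has $x_y\ge k^3/\lambda^2$ and $p_y\le1/(8\lambda^2)$. Since $\sum_s1/(2s^2)<1$, some $s\in[q]$ has $\sum_b\Pr[Z_b=s]\ge k^3/(2\lambda^2s^3)$.

If $s>k$, this gives $\Pr[\sum_bZ_b>k]\ge1/(4\lambda^2q^3)$.

If $s\le k$, put $u=k/s$ and $r=u^2/(8\lambda^2)$. The numbers $\Pr[Z_b=s]$ are at most $r$ and sum to at least $4ur$. So we can greedily form $\lfloor u\rfloor+1\le2u$ disjoint groups of indices, each with sum between $r$ and $2r$. Independently, each group contains a $b$ with $Z_b=s$ with probability at least $r/2$. Hence
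$$\Pr\Big[\sum_bZ_b>k\Big]\ge\Big(\frac{u}{4\lambda}\Big)^{4u}\ge e^{-16\lambda/e}\ge e^{-6\lambda}.$$

In both cases the probability exceeds $\theta$, so some point lies in more than $k$ sets. This is a contradiction.

Thus $x_y<k^3/\lambda^2$ unless $p_y>1/(8\lambda^2)$. Also $x_y\le k$, because $x_y$ is the average number of sets of $\mathcal A$ through a point at $y$. By (1) and Markov's inequality, at most a $k/\lambda^2$ fraction of the $y$ have $p_y>1/(8\lambda^2)$. This proves (2).

Finally, let $(x_S)$ be as in (b). Then $\sum_Sx_S\le t$, and (2) applies to $\{S:x_S>1/(k+1)\}$. So
$$\sum_Sx_S^2=\int_0^12s\,\#\{S:x_S>s\}\,ds\le\frac{2t}{\lambda+1}+\sum_{k=1}^\lambda\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big)\frac{2k^3t}{\lambda^2}\le\frac{6t}\lambda.\qquad\square$$

### 3.2 Hardness on bipartite networks

**Theorem 1.** Fix EBMD, GMD with any $\chi>0$, or CPM with any $\gamma\in(0,1)$. For every $r\in(1,2)$ there is $\tau_0>0$ such that the $(r,\tau_0)$-gap problem is NP-hard on bounded-degree bipartite networks without attributes.

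*Proof.* Let $U$ and $V$ be copies of the points in Lemma 3. Join $u\in U$ to $v\in V$ if some set contains both. Degrees are at most $DK$, so $m\le DNK$ and $\rho_0\le D/B$. Hence $\Phi(1)$ is bounded away from 0 once $B\ge2D$.

In the YES case, the partition gives $t$ disjoint copies of $K_{K,K}$, and $m\ge NK$. Their null-model terms sum to at most $t(DK^2)^2/m\le D^2NK/B$. So
$$m\cdot\mathrm{OPT}\ge(\Phi(1)-D^2/B)\,NK.\tag{3}$$

In the NO case, fix $\delta,\eta>0$ and assume $B\ge D^2/\eta^4$. Consider any disjoint family. Its clusters of density below $\delta$ gain at most $\delta^\kappa DNK$ in total. Those with a side of size at most $\eta K$ gain at most $2\eta NK$.

Let $C$ be one of the remaining clusters, with side sizes $a$ and $b$. By convexity, $g(C)\le\Phi(1)\,l(C)$. Call a set *heavy* if it contains at least an $\eta$ fraction of each side of $C$. The other sets account for at most $2\eta Dab$ edges of $C$.

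There are at most $D/\eta$ heavy sets, so at most $(D/\eta)^2K/B\le\eta^2K$ points lie in two of them. These points touch at most $2\eta ab$ edges of $C$. For heavy $S$, let $U_{C,S}$ and $V_{C,S}$ be the nodes on the two sides of $C$ whose only heavy set is $S$. Since $ab\le l(C)/\delta$,
$$l(C)\le\sum_S|U_{C,S}||V_{C,S}|+4\eta D\,l(C)/\delta.$$
Sum over $C$. Apply Cauchy–Schwarz, and then (a) to the two disjoint systems $\bigcup_CU_{C,S}$ and $\bigcup_CV_{C,S}$. This gives
$$m\cdot\mathrm{OPT}\le\Big(\Phi(1)\big(\tfrac12+\tfrac3\lambda\big)+\frac{4\eta D^2}\delta+\delta^\kappa D+2\eta\Big)NK.\tag{4}$$
Choose $\lambda,\delta,\eta,B$ in this order so that (3) and (4) differ by a factor of at least $r$. Since $m\le DNK$, the bound (3) makes $\tau$ at least a positive constant. □

Taking $B>\mu$ gives the same result for ABC with any fixed $\mu$, even when all nodes on a side are similar.

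### 3.3 Hardness on general networks

Apply Lemma 3 with $B=64\lambda D^4$, so that $K\le e^{O(\lambda)}$. Let $\Gamma$ be the adjacency matrix of the graph that joins distinct points lying in a common set. For a probability vector $y$ on the points, put $\phi(y)=y^{\mathsf T}\Gamma y$. Let
$$\eta=1/(4K^2),\qquad\phi_1=1-1/K,\qquad\phi_0=\phi_1-\eta.$$
We need a stable form of the Motzkin–Straus bound [23] for this graph.

**Lemma 4.** If $\phi(y)\ge\phi_0$, then $\phi(y)\le\phi_1$, and some set $S$ has $y_u\ge1/(2K)$ for all $u\in S$.

*Proof.* We have $\sum_uy_u^2\le1-\phi(y)\le2/K$. By Cauchy–Schwarz, the intersection of two sets has mass at most $2/\sqrt B\le1/(4D^2)$.

Some point has neighbors of total mass at least $1/2$, so some set $S$ has mass $1-s\ge1/(2D)$. A point outside $S$ has neighbors of mass at most $1/(4D)$ in $S$. It therefore has non-neighbors of mass at least $1/(4D)$ in $S$. Using $K\ge4D$, we get
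$$1-\phi(y)\ge\sum_{u\in S}y_u^2+\frac s{2D}\ge\frac1K+\sum_{u\in S}\Big(y_u-\frac1K\Big)^2.$$
Both claims follow. □

**Theorem 2.** There is an absolute constant $c>0$ such that the following hold on bounded-degree general networks without attributes.

1. For GMD and every sufficiently large $\chi$, the $(c\log\chi,\tau_0)$-gap problem is NP-hard for some $\tau_0>0$.
2. For CPM, every $\gamma\in(0,1)$ and every sufficiently small $\delta>0$, the $(c\log(1/\delta),\delta)$-gap problem is NP-hard.

*Proof.* Replace each point by an independent group of $M$ nodes, where $M$ is a large constant. A cluster $C$ induces a distribution $y$ on the points, and we write $\phi(C)=\phi(y)$. Call $C$ *tight* if $\phi(C)\ge\phi_0$. Put $T=tK^2M^2/2$. Edges will join only groups that are adjacent in $\Gamma$, so $m\le DT$.

In the YES case, there are $t$ disjoint clusters with $\phi(C)=\phi_1$ and $\sum_C|C|^2/2=T$.

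In the NO case, take any disjoint family. Assign each tight cluster to a set given by Lemma 4. Let $x_S$ be the sum of $|C|/(2KM)$ over the clusters assigned to $S$. Each such cluster has at least $|C|/(2K)$ nodes in every group of $S$, so (b) applies to $x$. Hence
$$\sum_{C\text{ tight}}|C|^2/2\le24\,T/\lambda.\tag{5}$$

**Part 1.** Join adjacent groups completely, so that $l(C)=\phi(C)|C|^2/2$. Assume $\chi\ge4K^2\ln(D\lambda)$, which allows $\lambda=\Omega(\log\chi)$. Put $T'=\phi_1^{1+\chi}T$.

In the YES case, $m\ge\phi_1T$. Each of the $t$ clusters has density at least $\phi_1$ and volume at most $DK^2M^2$. So $\nu(C)\le l(C)D^2/(\phi_1^2t)\le l(C)/2$, and $m\cdot\mathrm{OPT}\ge T'/2$.

In the NO case, clusters with $|C|\le\chi+1$ contain at most $\chi tKM$ edges in total. This is at most $T'/\lambda$ for large $M$. Larger clusters have $\rho(C)=\phi(C)|C|/(|C|-1)$, and hence $g(C)\le e\,\phi(C)^\chi\,l(C)$.

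If $C$ is not tight, then $\phi(C)^\chi\le\phi_1^\chi e^{-\eta\chi}\le\phi_1^\chi/(D\lambda)$. These clusters gain at most $2eT'/\lambda$. By (5), the tight ones gain at most $24eT'/\lambda$. So $m\cdot\mathrm{OPT}\le72\,T'/\lambda$. The gap is $\lambda/144$, with $\tau\ge\phi_1^{1+\chi}/(2D)$.

**Part 2.** Take $\lambda\ge\max\{1/\gamma,\,2/(1-\gamma)\}$, so that $\theta=\gamma/\phi_0\le1$. Choose $\xi>0$ and then $M$ large, with $\xi D+1/(KM)\le\theta\eta/\lambda$.

Join adjacent groups by a fixed $M\times M$ zero-one matrix within spectral distance $\xi M$ of the constant matrix $\theta$. A random matrix has this property for large $M$. The edge count between subsets of sizes $a$ and $b$ then differs from $\theta ab$ by at most $\xi M(a+b)/2$. Over a disjoint family these errors total at most $\xi DT$. Also $\sum_C|C|/2\le T/(KM)$. Therefore
$$\Big|\sum_Cg(C)-\theta\sum_C(\phi(C)-\phi_0)\frac{|C|^2}2\Big|\le\frac{\theta\eta T}\lambda.$$
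So $m\cdot\mathrm{OPT}\ge\theta\eta T/2$ in the YES case. By (5), $m\cdot\mathrm{OPT}\le25\,\theta\eta T/\lambda$ in the NO case. The gap is $\lambda/50$, with $\tau\ge\gamma/(8K^2D)\ge e^{-O(\lambda)}$. Thus $\tau\ge\delta$ for a suitable $\lambda=\Omega(\log(1/\delta))$. □

**Overview of the solutions.** Section 4 computes a nearly optimal fractional family of clusters. Sections 5, 6 and 7 round it for bipartite networks, for ABC and for general networks, respectively. The null-model term matters only for the few clusters of very large volume, and we find those separately.

## 4 FRACTIONAL CLUSTERING ALGORITHM

The first step imitates unknown clusters from constant-size samples, in the spirit of algorithms for dense graphs [2, 17]. The error must be small relative to the volume of the cluster, however large the network is.

**Lemma 5.** Fix $k$ and $\varepsilon$, and let nonnegative node prices be given. In polynomial time one can list $k$-tuples of disjoint admissible clusters with the following property. For all disjoint, admissible, significant $C_1,\dots,C_k$, some listed tuple $(C'_1,\dots,C'_k)$ satisfies:

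1. $C'_j$ has the same size and volume as $C_j$, on each side in the bipartite case;
2. its total price is no larger;
3. $|g(C'_j)-g(C_j)|$ and $|f(C'_j)-f(C_j)|$ are at most $\varepsilon\,\mathrm{vol}(C_j)$.

*Proof.* Property 1 preserves $\pi$ and $\nu$. By Lemma 2 and $\nu\le\mathrm{vol}/2$, there is then a constant $\eta\in(0,1)$ such that $|\rho(C'_j)-\rho(C_j)|\le\eta$ implies property 3. Put $r=\lceil2/\eta\rceil$ and $s=\lceil8k^2r^2/(\varepsilon\eta^2)\rceil$.

Divide the nodes into at most $kr$ blocks. In a bipartite network the blocks are $U$ and $V$. In a general network they are intervals of a fixed node order, each containing at most $\lceil|C_j|/r\rceil$ nodes of every $C_j$. Fix a member $L_j\supseteq C_j$ of $\mathcal L$.

We modify the clusters one block at a time. Let $P_j$ be the part of the current $j$-th cluster inside the block, and let $O_j$ be the rest of it. Write $l(u,O_j)$ for the number of neighbors of $u$ in $O_j$.

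Draw $s$ independent uniform nodes of $O_j$, and let $h_j(u)$ count those adjacent to $u$. If $O_j$ is empty, take $h_j=0$. The estimate $|O_j|h_j(u)/s$ of $l(u,O_j)$ is unbiased, with variance at most $|O_j|\,l(u,O_j)/s$. So we can fix a sample with
$$\sum_u\big(|O_j|h_j(u)/s-l(u,O_j)\big)^2\le|O_j|\,\mathrm{vol}(C_j)/s.$$

Replace $(P_j)_j$ by the cheapest tuple of disjoint subsets $P'_j\subseteq L_j$ of the block such that $P'_j$ has the same size, volume and $h_j$-sum as $P_j$. Dynamic programming over these $3k$ polynomially bounded counters finds it. Properties 1 and 2 are maintained.

The estimated number of edges from $P_j$ to $O_j$ does not change. We have $|P_j||O_j|\le\pi(C_j)$ and $\mathrm{vol}(C_j)\le\pi(C_j)/\varepsilon$. By Cauchy–Schwarz, the true number changes by at most
$$\sqrt{2|P_j||O_j|\,\mathrm{vol}(C_j)/s}\le\pi(C_j)\sqrt{2/(\varepsilon s)}\le\eta\,\pi(C_j)/(2kr).$$
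In the bipartite case there are no edges inside $P_j$. In the general case their number changes by at most $\binom{|P_j|}2$, and these bounds sum over the blocks to at most $\pi(C_j)/r$. So $l(C_j)$ changes by at most $\eta\,\pi(C_j)$ in all.

The final tuple is determined by the blocks, the sets $L_j$, the samples and the counters. There are polynomially many choices for these, and the algorithm tries them all. □

Let $\mathcal K$ consist of the admissible clusters that meet given bounds on volume and side sizes. Let $g^*$ be the largest total gain of a disjoint family in $\mathcal K$. A *fractional family* is a vector $z\ge0$ with $\sum_{C\ni u}z_C\le1$ for every node $u$.

**Lemma 6.** In polynomial time one can find a fractional family, supported on clusters of $\mathcal K$ with positive gain, such that $\sum_Cz_C\,g(C)\ge g^*-3\varepsilon m$.

*Proof.* For each multiple $\tau$ of $\varepsilon m$ in $[0,m]$, run the ellipsoid method [18] on
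$$p\ge0,\qquad\sum_up_u\le\tau,\qquad p(C)\ge g(C)\quad(C\in\mathcal K).$$
To separate the last constraints, apply Lemma 5 with $k=1$ and check the listed clusters that lie in $\mathcal K$. Abandon the run if no constraint is found to be violated.

Suppose that this happens at $p$. Then $g(C)\le p(C)+\varepsilon\,\mathrm{vol}(C)$ for all $C\in\mathcal K$. For significant $C$ this follows from Lemma 5, and for other $C$ it is immediate. Summing over an optimal family gives $g^*\le\tau+2\varepsilon m$.

So every run with $\tau<g^*-2\varepsilon m$ ends with polynomially many constraints that are jointly infeasible. By duality, their clusters support a fractional family of gain greater than $\tau$. It remains to solve the linear program over all clusters met in all runs, and to drop those of nonpositive gain. □

**Time complexity.** For EBMD, and for GMD and CPM with a fixed parameter, we can take $1/\eta$ polynomial in $1/\varepsilon$. We use only $k\le2/\varepsilon$. The time is then $(n+|\mathcal L|)^{\mathrm{poly}(1/\varepsilon)}$, which dominates all the roundings below.

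## 5 TWO-ENDED ROUNDING ALGORITHM

Each rounding samples copies of clusters from a Poisson process. We use the Mecke equation [22, Theorem 4.1]. It says that an expected sum over the copies equals the integral, against the intensity, of the expected term for one copy added to the process. So when we examine one copy, the other copies still have the original distribution.

Given a fractional family $z$ in a bipartite network, proceed as follows.

1. Add weight on singletons until $\sum_{C\ni u}z_C=1$ for every node $u$.
2. Let copies of each $C$ arrive during $[0,1]$ as an independent Poisson process of rate $z_C$.
3. Each node of $U$ joins the earliest copy containing it. Each node of $V$ joins the latest copy containing it. A node in no copy stays unclustered.
4. The nodes that join a copy form a cluster. Discard clusters with an empty side.

**Lemma 7.** Nodes $u\in U$ and $v\in V$ share a cluster with probability exactly $\frac1e\sum_{C\ni u,v}z_C$. If the given support has positive gains, the expected total gain is at least $\frac1e\sum_Cz_C\,g(C)$.

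*Proof.* Consider a copy of $C$ at time $t$, and let $u\in C\cap U$ and $v\in C\cap V$. Node $u$ joins it exactly when no copy containing $u$ arrives in $[0,t)$. Node $v$ joins it exactly when no copy containing $v$ arrives in $(t,1]$.

The two intervals are disjoint. So the two events are independent, however many clusters contain both $u$ and $v$. Both occur with probability $e^{-t}e^{-(1-t)}=1/e$. This gives the first claim.

The cluster $C'$ formed by this copy therefore has $\mathbb E\,l(C')=l(C)/e$ and $\mathbb E\,\pi(C')=\pi(C)/e$. Lemma 1 gives $\mathbb E\,g(C')\ge g(C)/e$. Integrate over $t$ and sum over $C$. □

The first claim also shows that the cluster linear program has integrality gap at most $e$ for maximizing the total intra-cluster weight, for arbitrary signed weights on $U\times V$.

**Theorem 3.** For every density modularity and every $\varepsilon>0$, there are a constant $c>0$ and a randomized polynomial-time algorithm for Problem 1 on bipartite networks such that
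$$\mathbb E\,Q\ge\frac{\mathrm{OPT}}{1+e}-\varepsilon.$$
Moreover, $\mathbb E\,Q\ge\mathrm{OPT}/e-\varepsilon$ if $\Psi=0$, or if the largest adjacency eigenvalue $\sigma$ satisfies $\sigma^2\le cm$.

*Proof.* It suffices to obtain error $O(\varepsilon)$. Subsets of admissible clusters are admissible, so the rounding returns a feasible family. If $\Psi=0$, apply Lemmas 6 and 7 with no volume bound.

Otherwise, let $\mathcal K$ consist of the admissible clusters of volume at most $\varepsilon m$. An optimal family has fewer than $2/\varepsilon$ significant clusters of larger volume. Let $f^*$ be their total score. Then
$$m\cdot\mathrm{OPT}\le f^*+g^*+2\varepsilon m.\tag{6}$$

We return the better of two candidates. The first is the best tuple listed by Lemma 5, with zero prices, over all $0\le k\le2/\varepsilon$. Its score is at least $f^*-2\varepsilon m$.

The second comes from Lemmas 6 and 7. Its clusters have volume at most $\varepsilon m$, so their null-model terms sum to at most $\sum\mathrm{vol}^2/(4m)\le\varepsilon m/2$. Its expected score is at least $(g^*-3\varepsilon m)/e-\varepsilon m/2$.

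Average the two bounds with weights $1/(1+e)$ and $e/(1+e)$, and apply (6). This proves the first claim.

By Lemma 2, a significant cluster of volume above $\varepsilon m$ gives $\sigma^2\ge l(C)^2/\pi(C)>\varepsilon^{2+1/\kappa}m$. So if $\sigma^2\le\varepsilon^{2+1/\kappa}m$, then $f^*=0$ and the second candidate has ratio $e$. □

On sparse networks the additive error can be removed.

**Corollary 1.** For all $\Delta$ and $\varepsilon>0$ there is $c>0$ such that EBMD without attributes has a randomized polynomial-time $(e+\varepsilon)$-approximation on networks with no isolated nodes, average degree at most $\Delta$, and $\sigma^2\le cm$.

*Proof.* Such a network has a spanning forest of stars with at least $n/2\ge m/\Delta$ edges. Each star has density 1. The null-model terms of the stars sum to at most twice the maximum degree, which is at most $2\sigma^2$. Also $\rho_0\le\sigma^2/m$. So $\mathrm{OPT}\ge1/\Delta-3c$. Apply Theorem 3 with an error much smaller than $\varepsilon/\Delta$. □

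## 6 PADDING ALGORITHM

Suppose that similarity is an equivalence relation on each side, as it is when nodes are similar exactly if they have the same category. A cluster is then feasible for ABC exactly when each side lies in one class and has more than $\mu$ nodes. Rounding shrinks clusters, so we sample at a lower rate and refill them. Deleting copies that overflow a class is a standard alteration step [3].

**Theorem 4.** If similarity is an equivalence relation on each side, ratio 42 is attainable for ABC, with $\mu$ part of the input.

*Proof.* Let $\mathcal L$ consist of the unions of a class of $U$ and a class of $V$. Lemma 5 preserves side sizes, and hence feasibility. So (6) and the first candidate of Theorem 3 carry over, if we keep only feasible tuples and let $\mathcal K$ be the feasible clusters of volume at most $\varepsilon m$. It remains to round the family $z$ of Lemma 6.

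Take a Poisson number of copies of each $C$, with mean $z_C/18$. A copy *survives* if, in each of its two classes $X$, the other copies have total size at most $|X|/2$. The survivors have total size at most $|X|$ in $X$. This is clear for one survivor, and otherwise follows by adding the conditions of two survivors.

The *core* of a survivor consists of its nodes that lie in no other copy. Let $l^\circ$ be the number of edges in the core, with $l^\circ=0$ for copies that do not survive. By the size bound, we can pad all cores disjointly, within their classes, back to their original side sizes. The padded clusters are feasible.

Consider a copy of $C$. The other copies have expected total size at most $|X|/18$ in $X$. So each survival condition fails with probability at most $1/9$. A given node lies in another copy with probability at most $1/18$. Hence each edge of $C$ counts towards $l^\circ$ with probability at least $2/3$. By Jensen's inequality,
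$$\mathbb E\sum_{\text{copies}}\frac{(l^\circ)^2}{\pi}\ge\frac1{18}\cdot\frac49\sum_Cz_C\frac{l(C)^2}{\pi(C)}\ge\frac2{81}(g^*-3\varepsilon m).$$

A padded cluster has the original value of $\pi$ and at least $l^\circ$ edges. So its gain satisfies $\max\{g,0\}\ge(l^\circ)^2/\pi-\rho_0l^\circ$. We have $l^\circ\le\min\{\pi,\varepsilon m\}\le\sqrt{\varepsilon m\pi}$. By Cauchy–Schwarz, the survivors have $\sum\sqrt\pi\le\sqrt{|U||V|}=\sqrt{m/\rho_0}$. Therefore $\rho_0\sum l^\circ\le\sqrt\varepsilon\,m$.

Discard the padded clusters of negative gain and those of volume above $\sqrt\varepsilon\,m$. There are fewer than $2/\sqrt\varepsilon$ of the latter, and each has $(l^\circ)^2/\pi\le\varepsilon m$. The null-model terms of the remaining clusters sum to at most $\sqrt\varepsilon\,m/2$.

The expected score is thus at least $\frac2{81}g^*-O(\sqrt\varepsilon\,m)$. Averaging with the first candidate gives ratio $1+81/2<42$, with additive error $O(\sqrt\varepsilon)$. □

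## 7 LOAD-SHARING ALGORITHM

General networks arise from attributed bipartite ones as soon as similarity edges are scored together with the bipartite edges. There are then no sides to separate in time. We instead make the retention probabilities nearly equal by sampling many copies and sharing each node evenly among them. Theorem 2 shows that the resulting loss is optimal up to a constant.

**Theorem 5.** The following hold for Problem 1 on general networks.

1. For GMD, the ratio $1+8\lceil3\ln(4+4\chi)\rceil$ is attainable.
2. For CPM and every $\delta\in(0,1)$, a randomized polynomial-time algorithm achieves $\mathbb E\,Q\ge\mathrm{OPT}/(8\lceil3\ln(8/\delta)\rceil)$ whenever $\mathrm{OPT}\ge\delta$.

*Proof.* Let $z$ come from Lemma 6, and let $\lambda$ be a positive integer. Take a Poisson number of copies of each $C$, with mean $\lambda z_C$. A node lying in more than $2\lambda$ copies stays unclustered. Every other node independently joins at most one of its copies, choosing each with probability $1/(2\lambda)$.

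Consider one copy. By the Chernoff bound, a given node lies in at least $2\lambda$ other copies with probability at most $(e/4)^\lambda\le e^{-\lambda/3}$. Put $\eta=2e^{-\lambda/3}$. Each pair of nodes of the copy joins it with probability between $(1-\eta)/(4\lambda^2)$ and $1/(4\lambda^2)$. By Lemma 1, the expected total gain is at least
$$\frac1{4\lambda}\sum_Cz_C\big(g(C)-\eta\,\alpha_C\,l(C)\big).\tag{7}$$

For GMD we have $\alpha_C\,l(C)=(1+\chi)g(C)$. With $\lambda=\lceil3\ln(4+4\chi)\rceil$, the bound (7) is at least $\sum_Cz_C\,g(C)/(8\lambda)$. Use this rounding for the second candidate in the proof of Theorem 3. Inequality (6) and the first candidate are unchanged, so the ratio is $1+8\lambda$.

For CPM we need no volume bound. Here $\alpha_C=1$ and $\sum_Cz_C\,l(C)\le m$, so $\mathbb E\,Q\ge(\mathrm{OPT}-3\varepsilon-\eta)/(4\lambda)$. Take $\varepsilon=\delta/12$ and $\lambda=\lceil3\ln(8/\delta)\rceil$. □

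## 8 RELATED WORK

EBMD [21] adapts the excess modularity density of Chen, Singh and Bassler [7]. GMD is due to Guo, Singh and Bassler [19], and its bipartite form to Ghosh and Bassler [16]. CPM is due to Traag, Van Dooren and Nesterov [25]. These papers study resolution and give heuristics, without approximation ratios.

Ordinary modularity is the case $\chi=0$, which lies outside our class. It has no constant-ratio approximation unless $\mathrm P=\mathrm{NP}$ [10]. It admits arbitrarily small additive error on dense graphs [9], and additive error $0.3790$ in general [14].

CPM has the same optimal solutions as a weighted correlation clustering problem [27], whose cost is $(1-\gamma-Q)m$. An $r$-approximation of that cost certifies a positive $Q$ only when $\mathrm{OPT}>(1-1/r)(1-\gamma)$. Our guarantees apply at every fixed positive level of $\mathrm{OPT}$.

The closest algorithmic work is the cluster linear program of Cao et al. [5] for correlation clustering. García-Soriano and Schohn [15] solve it by approximate dual separation, which is also the route of Lemma 6. The cluster-based rounding of [5] sends every node to its earliest sampled cluster, and [8] stops this process after a Poisson number of samples. In [5], a pair of fractional weight $y$ is joined with probability $y/(2-y)$. Reversing time on one side is what makes this probability linear in $y$. The contrast between a constant bipartite ratio and a logarithmic general one has a precedent in quadratic programming [1, 6], where the methods are semidefinite.

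Our reductions build on the hardness of covering [11, 12]. Property (b) of Lemma 3 is a fractional relative of the hardness of set packing [20].

## 9 CONCLUSION

Up to a small additive error, density-based modularity on unweighted bipartite networks can be approximated within a constant that does not depend on the resolution. Unless $\mathrm{NP}=\mathrm{RP}$, the best ratio for EBMD and GMD lies between 2 and $1+e$, and for CPM between 2 and $e$. On general networks the best ratio is logarithmic, in $\chi$ for GMD and in $1/\delta$ for CPM with $\mathrm{OPT}\ge\delta$.

The algorithms are polynomial for fixed $\varepsilon$, but their exponents are too large for practical use. The exact bipartite constants remain open, as does the question of which other similarity graphs allow a guarantee like Theorem 4.
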